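# The Capacity Region of Decentralized Secure Aggregation with User Dropouts and Personalized Linear Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, Zhao, Yu and Caire determined the optimal rates of two-round decentralized secure aggregation (DSA) when all users want the same sum. In their model, at least $U$ of $K$ users survive, each user may collude with $T$ others, keys of unrestricted size are dealt in advance, and messages of dropped users may arrive late. We keep this model and let each user demand its own linear combination of the surviving inputs. For every non-diagonal demand matrix over every finite field, we determine the optimal rate region under zero error and vanishing leakage. The problem is feasible exactly when $U>T+1$. The optimal first-round rate is then $1$, and the optimal second-round rate is an explicit maximum of rank expressions over coalitions. Its worst-case value is $\min\{T+1,K-T-1\}/(U-T-1)$. Zero leakage is attainable at the same rates under stated conditions, which hold whenever the matrix has an off-diagonal block of rank at least $\min\{T+1,U-T-1\}$. The general scheme is nonlinear and uses exponentially large key tables. Nonlinearity is necessary: for an explicit family with $T=1$ over non-binary fields, linear schemes miss the optimal second-round rate by at least a factor that tends to $3/2$ as $U$ grows.

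## I. Introduction

Secure aggregation allows the participants in a learning task to add their private model updates without disclosing them [2]. Zhao and Sun [3] found the optimal information-theoretic rates when a server collects the sum and users may drop out, and LightSecAgg [4] attains these rates with much smaller keys. In decentralized secure aggregation (DSA) [5], there is no server and the users decode from one another's broadcasts. Li, Zhang, Zhao, Yu and Caire [1] solved DSA with dropouts. If at least $U$ users survive and each may collude with $T<U-1$ others, the optimal rates of the two rounds are $1$ and $1/(U-T-1)$.

Their model has many decoders, each with a private key, but all decoders want the same value. Gossip algorithms and personalized learning instead assign each user its own mixing weights. One can serve such demands by running a separate second round for each user, protected by a pad known only to that user. This multiplies the second-round rate by $K$. We ask how far the rates of [1] extend to unequal demands, and what the exact cost is when they do not.

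The closest results cover other settings. Yuan and Sun [6] treat arbitrary linear functions with one server and no dropouts. Zhang et al. [7] give each user a neighborhood sum on certain regular graphs, in one round and without dropouts or collusion. Recent work with dropouts studies key distribution [8] and sparsified sums [9], with a common target in both cases. Computation broadcast [10], [11] serves different linear demands, but its transmitter knows all the data and there is no privacy constraint. To our knowledge, the rate region with user-dependent demands, dropouts and collusion has not been determined before.

### A. Summary of Contributions

- We determine the optimal rate region for every non-diagonal demand matrix, under zero error and vanishing leakage (Theorem 1). Besides the rank of a coalition's demands, the answer counts the members whose inputs can be deduced from the inputs and demands of other members.

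- We give conditions under which the region is achieved with zero leakage (Theorem 2). We also derive closed forms (Corollary 1). Personalization multiplies the second-round rate of [1] by at most $\min\{T+1,K-T-1\}$, and this factor is attained.

- We prove that linear schemes, which are optimal for the common sum, are strictly suboptimal for some demands (Theorem 3).

Several ingredients come from earlier work. Masking first and then opening a secret sharing prepared for the surviving set is the design of [3]. Lookup tables as correlated randomness appear in [12]. Our table entries follow a non-signaling distribution, and Holden and Kalai [13] earlier obtained exact non-signaling from relaxed constraints at a loss depending only on the number of parties. Our leakage estimate is a soft-covering argument in the sense of Wyner [14]. The ordering in the converse is akin to the acyclic bound for index coding [15] and to zero forcing [16]. The factor $3/2$ echoes the cost of generic three-user computation broadcast [11]. Apart from standard secret sharing [17], [18], the proofs are self-contained.

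## II. Problem Statement

There are $K\ge3$ users connected by error-free broadcast channels. Fix $1\le U\le K-1$ and $T\ge0$, and put
$$t=T+1,\qquad g=U-T-1 .$$
A *coalition* is a set $C\subseteq[K]=\{1,\dots,K\}$ with $1\le|C|\le t$.

User $k$ holds an input $W_k$, uniform on $\mathbb F_q^L$, and a key $Z_k$. The inputs are mutually independent and independent of the keys. The keys are finite random variables with any joint distribution and, as in [1], any size. We write $W_A=(W_k)_{k\in A}$ and $W=W_{[K]}$, and likewise for other variables. Entropies are in $q$-ary units.

A public *demand matrix* $F\in\mathbb F_q^{K\times K}$ is given. We assume that it is not diagonal, since otherwise no communication is needed. If the set $S$ survives the first round, the demand of user $u$ is
$$D_u^S=\sum_{k\in S}F_{uk}W_k. \tag{1}$$
The all-ones matrix gives the problem of [1].

**First Round:** User $k$ broadcasts $X_k\in\mathbb F_q^{L_X}$, a function of $(W_k,Z_k)$. An arbitrary set $\mathcal U_1$ with $|\mathcal U_1|\ge U$ survives, and its members learn this set.

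**Second Round:** User $k\in\mathcal U_1$ broadcasts $Y_k^{\mathcal U_1}\in\mathbb F_q^{L_Y}$, a function of $(W_k,Z_k)$. An arbitrary set $\mathcal U_2\subseteq\mathcal U_1$ with $|\mathcal U_2|\ge U$ survives.

**Correctness:** For all such $\mathcal U_1,\mathcal U_2$ and every $u\in\mathcal U_2$,
$$H\big(D_u^{\mathcal U_1}\,\big|\,X_{\mathcal U_1},Y^{\mathcal U_1}_{\mathcal U_2},W_u,Z_u\big)=0. \tag{2}$$

**Security:** A scheme has leakage at most $\varepsilon$ if, for every $\mathcal U_1$ and every coalition $C$,
$$I\big(W;\,X,Y^{\mathcal U_1}_{\mathcal U_1}\,\big|\,D_C^{\mathcal U_1},W_C,Z_C\big)\le\varepsilon. \tag{3}$$
Here $X$ contains the first-round messages of the dropped users too. This is the delayed-message requirement of [1, Remark 1].

**Rates:** A pair $(R_1,R_2)$ is achievable if some sequence of schemes has $L\to\infty$, $\varepsilon\to0$, $\limsup L_X/L\le R_1$ and $\limsup L_Y/L\le R_2$. The closure of the set of achievable pairs is $\mathcal R^*$. Requiring $\varepsilon=0$ defines $\mathcal R_0^*\subseteq\mathcal R^*$. The theorem of [1] is stated for zero leakage, with a note that it also holds for vanishing leakage.

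A scheme is *linear* if the keys are $\mathbb F_q$-linear functions of a uniform random vector and all messages are $\mathbb F_q$-linear functions of the sender's input and key.

## III. Main Result

Let $\mathbf f_k$ be row $k$ of $F$, and let $\mathbf e_k$ be the $k$-th unit row vector. Write $F[A,B]$ for the submatrix with rows $A$ and columns $B$. For $A\subseteq[K]$, define
$$V_A=\operatorname{span}\{\mathbf e_k,\mathbf f_k:k\in A\},\qquad \rho(A)=\operatorname{rank}F[A,[K]\setminus A].$$
The space $V_A$ consists of the combinations of inputs that $A$ knows after a run without dropouts. Its dimension is $|A|+\rho(A)$.

In an ordering $k_1,k_2,\dots$ of a set $C$, call $k_i$ *exposed* if $\mathbf e_{k_i}\in V_{\{k_1,\dots,k_{i-1}\}}$. In words, the inputs and demands of its predecessors determine its input. Let $m(C)$ be the largest number of exposed users in any ordering of $C$, and put
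$$\chi(C)=\rho(C)+m(C).$$

**Theorem 1.** *Let $F$ be non-diagonal and $1\le U\le K-1$. If $U\le T+1$, then $\mathcal R^*=\emptyset$. Otherwise $\mathcal R^*=\{(R_1,R_2):R_1\ge1,\ R_2\ge R_2^*\}$, where*
$$R_2^*=\max_{1\le|C|\le T+1}\ \max\left\{\frac{\rho(C)}{U-|C|},\ \frac{\rho(C)+m(C)}{U-|C|+m(C)}\right\}. \tag{4}$$

**Theorem 2.** *Let $U>T+1$. Then $\mathcal R_0^*=\mathcal R^*$ in each of the following cases:*

*(i) $R_2^*\ge1$;*

*(ii) some coalition of size $t$ maximizes both $\rho$ and $\chi$ among all coalitions.*

Let $\nu=\max_{A\subseteq[K]}\rho(A)$ be the largest rank of an off-diagonal block of $F$.

**Corollary 1.** *Let $U>T+1$.*

*(a) If $\nu\ge\min\{t,g\}$, then $\mathcal R_0^*=\mathcal R^*$ and*
$$R_2^*=\frac{\min\{T+1,\ K-T-1,\ \nu\}}{U-T-1}.$$

*(b) If $\nu<\min\{t,g\}$, then $\nu/g\le R_2^*\le2\nu/(g+\nu)$. When also $2\nu\le t$, some matrix with this value of $\nu$ attains the upper bound.*

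*(c) The largest value of $R_2^*$ over all $F$ is $\min\{T+1,K-T-1\}/(U-T-1)$. It is attained by the ring demands $W_u+W_{u+1}$, with indices modulo $K$.*

**Theorem 3.** *Let $T=1$, $4\le U\le K-1$ and $\theta\in\mathbb F_q\setminus\{0,1\}$. Let $F$ be zero except for*
$$F[\{1,2,3\},\{1,2,3\}]=\begin{pmatrix}0&1&1\\1&0&1\\1&\theta&0\end{pmatrix}. \tag{5}$$
*Then $R_2^*=1/(U-2)$ and $\mathcal R_0^*=\mathcal R^*$. However, every linear scheme with leakage less than $1$ has $L_Y/L\ge3/(2U-3)>R_2^*$.*

We draw three conclusions.

*1) Cost of personalization.* Without collusion, every demand matrix is served at the rates $(1,1/(U-1))$ of the common sum, even if its rank is $K$. With collusion, the cost is governed by the demands of one coalition.

*2) Role of exposure.* The first ratio in (4) extends the bound of [1]: the $U-|C|$ survivors outside a coalition must supply its $\rho(C)$ unknown combinations. The second ratio shows that this bound can be loose. Each exposed user adds one unknown combination and one useful sender. By Corollary 1(b), the gap can approach a factor of two.

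*3) Overhearing does not help.* The converse of Theorem 1 remains valid with leakage $o(L)$, and when second-round messages may depend on the first-round broadcasts.

## IV. Achievability Proofs of Theorems 1 and 2

All our schemes send $X_k=W_k+N_k$ in the first round, where the masks $N_k$ are independent and uniform. For each possible surviving set, the dealer prepares a *bundle* of further keys. A bundle that is not opened should tell a coalition nothing about the masks of other users. An opened bundle should reveal only the combinations of masks that the coalition needs.

The two examples introduce the two parts of a bundle. Both describe only the bundle for $\mathcal U_1=[K]$.

### A. Example 1: $K=5$, $U=4$, $T=1$, with an Exposed User

User 1 wants $W_2$, user 2 wants $W_3$, and the others want nothing. The coalition $\{1,2\}$ has $\rho=m=1$, and (4) gives $R_2^*=2/3$.

Take $L=3$ and $q\ge7$. Let $c_0,\dots,c_5\in\mathbb F_q^2$ be the values at six distinct points of a uniform polynomial of degree at most $3$ with coefficients in $\mathbb F_q^2$. Any four values are independent and determine the others. User $k$ holds $c_k$. Users 1 and 2 also hold, respectively,
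$$P_1=N_2-(c_2,c_0(1)),\qquad P_2=N_3-(c_3,c_0(2)).$$
In the second round, user $k$ sends $c_k$. Any four messages allow $P_1$ and $P_2$ to be unpadded, and the rate is $2/3$.

If the bundle is not opened, the pair $\{1,2\}$ learns $c_0(1)$. But $(c_3,c_0(2))$ is independent of $(c_1,c_2,c_0(1))$, so $N_3$ stays hidden. Every other pair holds at most one of $P_1,P_2$. Either it owns the mask involved, or the pad is independent of its shares.

The saving comes from padding a user's mask with that user's own share. Such a pad is known only to coalitions that already know the mask.

### B. Example 2: $K=5$, $U=4$, $T=1$, with a Nonlinear Table

Let $F$ be as in (5), and let $v_u=\sum_kF_{uk}N_k$ for $u=1,2,3$. The dealer lists the following triples, where $\bot$ denotes a blank:

- the true triple $(v_1,v_2,v_3)$;
- for each pair $\{i,j\}\subset\{1,2,3\}$ with third index $k$, and each nonzero $z\in\mathbb F_q^L$, the triple with $v_i+F_{ik}z$ in place $i$, with $v_j+F_{jk}z$ in place $j$, and with $\bot$ in place $k$;
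- the triples $(v_1,\bot,\bot)$, $(\bot,v_2,\bot)$ and $(\bot,\bot,v_3)$.

These $3q^L+1$ triples are shuffled, and user $u\le3$ receives coordinate $u$ of each. The position of the true triple fits in $L+2$ symbols. It is ramp-shared [18] so that four shares determine it and two shares reveal nothing. For even $L$, a share has $(L+2)/2$ symbols, so the rate tends to $1/2$.

Users 1 and 2 together see each pair of values compatible with $(N_1,N_2)$ exactly once. They also see each of $(z,\bot)$, $(\bot,z)$ and $(\bot,\bot)$ exactly once, for all $z\in\mathbb F_q^L$. Their shuffled list therefore says nothing about $N_3$. The other pairs within $\{1,2,3\}$ are symmetric, and the remaining coalitions see less of the list. Thus three different families of decoys fit in one list, at a cost of $O(1)$ extra symbols in the position.

### C. General Scheme for Arbitrary $K,U,T,F$

Assume $U>t$. For $k\notin A$, put $\eta(A,k)=0$ if $\mathbf f_k\in V_A+\operatorname{span}\{\mathbf e_k\}$, and $\eta(A,k)=1$ otherwise.

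**Lemma 1.** *The number $\chi(C)$ is the maximum of $\sum_i\eta(\{k_1,\dots,k_{i-1}\},k_i)$ over the orderings of $C$. In particular, $\chi(C)\le|C|$ and $\chi(A\cup\{k\})\ge\chi(A)+\eta(A,k)$.*

*Proof.* Adding $k$ to $A$ increases $\dim V_A$ by $\mathbb 1[\mathbf e_k\notin V_A]+\eta(A,k)$. Sum this along an ordering and use $\dim V_C=|C|+\rho(C)$. It follows that $\sum_i\eta$ equals $\rho(C)$ plus the number of exposed users. For the last claim, append $k$ to an optimal ordering of $A$. ∎

**Parameters.** Write $R_2^*=b/n$ with positive integers $b,n$. Set $a=\min\{b,n\}$ and $\ell=n-a$. Every coalition satisfies
$$\rho(C)\,a+\chi(C)\,\ell\le(U-|C|)\,b. \tag{6}$$
Indeed, if $b\ge n$, then (6) says that the first ratio in (4) is at most $b/n$. If $b<n$, it says the same of the second ratio.

Let $\mathbb E$ be the extension field of size $Q=q^h$, with $h$ large. Take $L=nh$ and view the inputs as vectors in $\mathbb E^n$. This preserves the demands and all ranks. Split each mask as $N_k=(N_k',N_k'')\in\mathbb E^a\times\mathbb E^\ell$. The first part will be handled by pads and the second by a table.

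Fix $S\subseteq[K]$ with $|S|\ge U$. For a family of vectors $x=(x_k)$, write $(F^Sx)_u=\sum_{k\in S}F_{uk}x_k$ for $u\in S$.

**Pads.** Let $\mathcal M\subseteq(\mathbb E^b)^S$ consist of the evaluations, at $|S|$ distinct points, of the polynomials of degree less than $U$ with coefficients in $\mathbb E^b$. Any $U$ positions of a codeword can be prescribed freely and determine the codeword. For a coalition $C\subseteq S$, let
$$\mathcal M_C=\{y\in\mathcal M:y_C=0\},\qquad \rho_S(C)=\operatorname{rank}F[C,S\setminus C].$$
Then $\dim\mathcal M_C=(U-|C|)b$ and $\rho_S(C)\le\rho(C)$. Let $\mathcal I_C$ be the image of $(\mathbb E^a)^{S\setminus C}$ under $F[C,S\setminus C]$. Its dimension is $\rho_S(C)a$.

**Lemma 2.** *For large $Q$, there are matrices $G_k\in\mathbb E^{a\times b}$, $k\in S$, such that for every coalition $C\subseteq S$ the map*
$$\mathcal M_C\to\mathcal I_C,\qquad y\mapsto F[C,S\setminus C]\,(G_ky_k)_{k\in S\setminus C}$$
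*is onto. Its kernel $\mathcal K_C$ has dimension $(U-|C|)b-\rho_S(C)a\ge\chi(C)\ell$.*

*Proof.* First fix $C$. Choose a set $B\subseteq S\setminus C$ indexing $\rho_S(C)$ independent columns of $F[C,S\setminus C]$. Put $G_k=0$ outside $B$. For the $i$-th element $k$ of $B$, let $G_k$ select the coordinates $(i-1)a+1,\dots,ia$ modulo $b$. These are distinct because $a\le b$.

By (6), each of the $b$ coordinates is selected at most $\lceil\rho_S(C)a/b\rceil\le U-|C|$ times. Hence $(G_ky_k)_{k\in B}$ takes every value as $y$ ranges over $\mathcal M_C$, and the map is onto.

So, for each $C$, some minor of order $\rho_S(C)a$ is a nonzero polynomial in the entries of the $G_k$. The product of these minors has degree at most $2^KKa$. It is nonzero at some point once $Q>2^KKa$. The claim about $\mathcal K_C$ follows from rank–nullity and (6). ∎

**Table entries.** Fix $\delta\le1/(2K)$ with $1/\delta$ a power of $q$. Let $\chi^*$ be the maximum of $\chi$ over coalitions, and put $M=\delta^{-K}Q^{\chi^*\ell}$.

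**Lemma 3.** *For each $x\in(\mathbb E^\ell)^S$ there is a probability distribution $\mu_x$ on $(\mathbb E^\ell\cup\{\bot\})^S$ with the following properties.*

*(a) For every coalition $C\subseteq S$, the marginal of $\mu_x$ on $C$ depends only on $x_C$.*

*(b) This marginal gives probability $\delta^{|C|}Q^{-\chi(C)\ell}$ to $(F^Sx)_C$.*

*(c) All values of $M\mu_x$ are integers, and $M\mu_x(F^Sx)=1$.*

*Proof.* For $A\subseteq S$, let
$$\mathcal A_A=\{(F^Sx')_A:x'_A=x_A\}.$$
This set depends only on $x_A$. For $z_A\in(\mathbb E^\ell)^A$, define
$$p_A(z_A)=\begin{cases}\delta^{|A|}Q^{-\chi(A)\ell}\,\mathbb 1[z_A\in\mathcal A_A],&|A|\le t,\\[2pt] M^{-1}\,\mathbb 1[z_A=(F^Sx)_A],&|A|>t.\end{cases}$$
In particular, $p_\emptyset=1$. For $A\subseteq B\subseteq S$, let $p_{B\to A}(z_A)$ be the sum of $p_B$ over all extensions of $z_A$ to $B$. We claim that
$$p_{B\to A}(z_A)\le\delta^{|B\setminus A|}\,p_A(z_A)\qquad\text{whenever }|A|\le t. \tag{7}$$

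If $|B|>t$, the left side is $M^{-1}\mathbb 1[z_A=(F^Sx)_A]$, and (7) follows from the choice of $M$.

If $|B|\le t$, it suffices by induction to treat $B=A\cup\{k\}$. If $z_A\notin\mathcal A_A$, then no extension lies in $\mathcal A_B$. Otherwise at most $Q^{\eta(A,k)\ell}$ extensions do, because when $\eta(A,k)=0$ the values $x_A,x_k,z_A$ determine $z_k$. Lemma 1 now gives (7).

To the word that equals $z_A$ on $A$ and $\bot$ elsewhere, assign the mass
$$\mu_x(A,z_A)=\sum_{A\subseteq B\subseteq S}(-1)^{|B\setminus A|}\,p_{B\to A}(z_A). \tag{8}$$
If $|A|\le t$, then (7) shows that this mass is at least $p_A(z_A)\big(2-(1+\delta)^K\big)$. This is nonnegative, since $(1+\delta)^K\le e^{1/2}<2$. If $|A|>t$, the terms $p_{B\to A}(z_A)$ are all equal. The mass is then $M^{-1}$ for $(A,z_A)=(S,F^Sx)$ and zero otherwise.

Sum (8) over all words that agree with $z_A$ on $A$. The coefficient of $p_{B\to A}(z_A)$ is $\sum_{A\subseteq A'\subseteq B}(-1)^{|B\setminus A'|}$, which vanishes unless $B=A$. Therefore
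$$\mu_x\{\text{words that agree with }z_A\text{ on }A\}=p_A(z_A). \tag{9}$$
Taking $A=\emptyset$ shows that the total mass is $1$, and taking $A=C$ gives (b). By (9) and inclusion–exclusion, the marginal on $C$ is determined by the functions $p_A$ with $A\subseteq C$. This gives (a). Finally, every $Mp_A$ is integer-valued and $|S|>t$, which gives (c). ∎

**Keys.** Let $\lambda=\lceil\sqrt h\rceil$ and $\Lambda=q^\lambda$, so that $\Lambda>K$ for large $h$. Given $N$, the dealer generates the following bundle independently for each $S$ with $|S|\ge U$.

1. Draw $c$ uniformly from $\mathcal M$. For $u\in S$, put
$$P_u=\sum_{k\in S}F_{uk}\,(N_k'-G_kc_k). \tag{10}$$
2. Independently draw $J$ uniformly from $\mathbb F_\Lambda$. Form Shamir shares $(J_u)_{u\in S}$ [17], so that any $U$ shares determine $J$ and any $U-1$ shares are independent of it.
3. Form a table $\Theta$ indexed by $\mathcal M\times\mathbb F_\Lambda$. Put $F^SN''$ at position $(c,J)$. Draw all other entries independently from $\mu_{N''_S}$.

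Let $\Theta_u$ consist of coordinate $u$ of every entry. Put $Z_u^S=(c_u,P_u,J_u,\Theta_u)$ for $u\in S$, and leave $Z_u^S$ empty for $u\notin S$. The key of user $u$ is $Z_u=(N_u,(Z_u^S)_S)$. If $\ell=0$, steps 2 and 3 are omitted.

**First round:** User $k$ sends $X_k=W_k+N_k$.

**Second round:** If $\mathcal U_1=S$, user $k\in S$ sends $Y_k^S=(c_k,J_k)$ from the bundle for $S$.

*Rate:* We have $L_X/L=1$ and $L_Y/L\le(bh+\lambda)/(nh)$, which tends to $R_2^*$.

*Correctness:* Counting its own message, a user $u\in\mathcal U_2$ has at least $U$ second-round messages. It therefore recovers $c$ and $J$. It computes $(F^SN')_u$ from (10) and reads $(F^SN'')_u$ from $\Theta_u(c,J)$. It then outputs $(F^SX)_u-(F^SN)_u=D_u^S$.

*Security:* We first analyze one bundle.

**Lemma 4.** *Let $C\subseteq S$ be a coalition, and condition on any value of $N$.*

*(a) The law of $Z_C^S$ has relative entropy at most $\delta^{-t}/\Lambda$ nats from a reference law that depends only on $N_C$. If $\ell=0$, it equals the reference law.*

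*(b) The law of $(Z_C^S,Y_S^S)$ depends only on $N_C$ and $(F^SN)_C$.*

*Proof.* (a) Write
$$P_C=F[C,C]\,(N_k'-G_kc_k)_{k\in C}+F[C,S\setminus C]\,N'_{S\setminus C}-F[C,S\setminus C]\,(G_kc_k)_{k\in S\setminus C}.$$
Given $c_C$, the last term is uniform on $\mathcal I_C$ by Lemma 2. The middle term lies in $\mathcal I_C$. Hence the law of $(c_C,P_C,J_C)$ depends only on $N'_C$. This settles the case $\ell=0$.

Now condition also on $(c_C,P_C,J_C)$. Then $c$ is uniform on a coset of $\mathcal K_C$, and $J$ is independent and uniform. So the position $(c,J)$ is uniform on a set $\Gamma$ with
$$|\Gamma|\ge\Lambda Q^{\chi(C)\ell}.$$

Define the reference law by drawing every table entry from $\mu_{N''_S}$, including the entry at $(c,J)$. By Lemma 3(a), this law of $Z_C^S$ depends only on $N_C$.

Let $v=(F^SN'')_C$ and $p=\delta^{|C|}Q^{-\chi(C)\ell}$. By Lemma 3(b), placing the true entry at position $\gamma$ multiplies the probability of $\Theta_C$ by $\mathbb 1[\Theta_C(\gamma)=v]/p$. The likelihood ratio of the true law to the reference law is thus
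$$\xi=\frac{\#\{\gamma\in\Gamma:\Theta_C(\gamma)=v\}}{|\Gamma|\,p}.$$
Under the reference law, the numerator is binomial with parameters $|\Gamma|$ and $p$. The relative entropy is therefore
$$\mathsf E[\xi\ln\xi]\le\mathsf E[\xi^2]-1=\frac{1-p}{|\Gamma|p}\le\frac{\delta^{-t}}{\Lambda}.$$
Averaging over $(c_C,P_C,J_C)$ proves (a).

(b) The codeword $c$ and the shares of $J$ are independent of $N$. Given these, $P_C$ is determined by $(F^SN')_C$. The entry of $\Theta_C$ at $(c,J)$ is $(F^SN'')_C$. Its other entries are independent, with a law determined by $N''_C$. ∎

Now fix $\mathcal U_1=S$ and an arbitrary coalition $C$. Its view is $\mathsf V=(X,Z_C,Y_S^S)$. Given $W=w$, the vector $X$ is uniform and $N=X-w$. Let $\mathsf P_w$ be the resulting law of $\mathsf V$.

For every $S'\ne S$ that meets $C$, replace the law of $Z_C^{S'}$ by the reference law of Lemma 4(a) for $C\cap S'$. Call the result $\mathsf Q_w$. The bundles are independent given $N$, so
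$$D(\mathsf P_w\|\mathsf Q_w)\le2^K\delta^{-t}/\Lambda.$$
By Lemma 4, given $X$, the law $\mathsf Q_w$ depends on $w$ only through
$$N_C=X_C-w_C\qquad\text{and}\qquad(F^SN)_{C\cap S}=(F^SX)_{C\cap S}-D^S_{C\cap S}.$$
Thus $\mathsf Q_W$ is determined by $(W_C,D_C^S)$. By the chain rule and the variational bound on mutual information, the left side of (3) is at most
$$I(W;\mathsf V\mid W_C,D_C^S)\le\frac{\mathsf E\,D(\mathsf P_W\|\mathsf Q_W)}{\ln q}\le\frac{2^K\delta^{-t}}{\Lambda\ln q}. \tag{11}$$
This tends to $0$ as $h\to\infty$, which proves achievability in Theorem 1. The estimate holds for every input distribution.

### D. Zero Leakage: Proof of Theorem 2

In case (i) we have $\ell=0$. Lemma 4(a) then gives $\mathsf P_w=\mathsf Q_w$, so the leakage is zero.

In case (ii), let $\rho^*$ be the maximum of $\rho$ over coalitions. Applying (6) to the maximizing coalition gives $\rho^*a+\chi^*\ell\le gb$. Hence $\dim\mathcal K_C\ge\chi^*\ell$ for every $S$ and every coalition $C\subseteq S$.

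For large $Q$, there is therefore a linear map $\sigma:\mathcal M\to\mathbb E^{\chi^*\ell}$ whose restriction to each $\mathcal K_C$ is onto. Indeed, each restriction has a minor of order $\chi^*\ell$ that is a nonzero polynomial in the entries of $\sigma$, and we multiply these minors as in Lemma 2.

Take $\Lambda=\delta^{-K}$, and index the table by $\mathbb E^{\chi^*\ell}\times\mathbb F_\Lambda$. It now has exactly $M$ positions. By Lemma 3(c), $M\mu_{N''_S}$ describes a multiset of $M$ words containing $F^SN''$. Put this word at $(\sigma(c),J)$, and arrange the others uniformly at random. Users decode as before, reading position $(\sigma(c),J)$. The rate still tends to $R_2^*$.

Given $(N,c_C,P_C,J_C)$, the position $(\sigma(c),J)$ is uniform. The whole table is then a uniform arrangement of the multiset. By Lemma 3(a), the law of $\Theta_C$ depends only on $N''_C$, so Lemma 4(a) holds with relative entropy zero.

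Given all second-round messages, $\Theta_C$ has $(F^SN'')_C$ at a known position. The rest is a uniform arrangement of the projected multiset with one copy of that value removed. So Lemma 4(b) also holds, and the argument for (11) gives zero leakage. ∎

## V. Converse Proofs of Theorems 1 and 3

Consider any scheme with leakage at most $\varepsilon$. Write $D_u=D_u^{[K]}$, $Y_k=Y_k^{[K]}$ and $O_C=(X,W_C,Z_C)$. The messages $Y_C$ are functions of $O_C$, even if they are allowed to depend on $X$. We first show that $O_C$ says almost nothing about the other inputs.

**Lemma 5.** *For every coalition $C$ and every function $\Phi$ of $W$,*
$$H(\Phi\mid O_C)\ge H(\Phi\mid W_C)-K\varepsilon.$$

*Proof.* For $j\notin C$, apply (3) with $\mathcal U_1=[K]\setminus\{j\}$, which is allowed because $U\le K-1$. Both $W_C$ and $D_C^{\mathcal U_1}$ are functions of $W_{\mathcal U_1}$. The chain rule gives
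$$I(W_j;X\mid W_{[K]\setminus\{j\}},Z_C)\le\varepsilon.$$
Since $W_j$ is independent of $(W_{[K]\setminus\{j\}},Z_C)$, it follows that $H(W_j\mid W_{[K]\setminus\{j\}},O_C)\ge L-\varepsilon$. Summing over $j\notin C$ yields
$$H(W\mid O_C)\ge(K-|C|)(L-\varepsilon).$$
Hence $I(\Phi;O_C\mid W_C)\le I(W;O_C\mid W_C)\le K\varepsilon$. ∎

### A. Infeasibility Proof When $U\le T+1$

Choose $u\ne j$ with $F_{uj}\ne0$. Choose a set $C$ of size $U$ that contains $u$ but not $j$. It is a coalition. Correctness for $\mathcal U_1=[K]$ and $\mathcal U_2=C$ makes $D_u$ a function of $O_C$. Lemma 5 gives $0\ge L-K\varepsilon$, so the leakage cannot vanish.

### B. Converse for $R_1\ge1$

With the same $u$ and $j$, take $\mathcal U_1=[K]$ and $\mathcal U_2=[K]\setminus\{j\}$. Then $D_u$, and hence $W_j$, is a function of $(X_j,W_{\mathcal U_2},Z_{\mathcal U_2})$. The input $W_j$ is independent of $(W_{\mathcal U_2},Z_{\mathcal U_2})$, so $L_X\ge H(X_j)\ge L$. This is the argument of [1], [3].

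### C. Converse for $R_2\ge R_2^*$ When $U>T+1$

In Example 1, the messages of users 2, 3 and 4 must first deliver $W_2$ to user 1. Once the input and key of user 2 are also given, the same messages must still deliver $W_3$. Three messages therefore carry $2L$ symbols. The general proof repeats this step for each exposed user.

Fix a coalition $C$ and an integer $0\le j\le m(C)$. In an optimal ordering of $C$, choose $j$ exposed users and move them to the end, keeping their relative order. Each keeps all its predecessors and so remains exposed. We obtain a chain
$$C_0\subset C_1\subset\dots\subset C_j=C,\qquad C_i=C_{i-1}\cup\{k_i\},\qquad\mathbf e_{k_i}\in V_{C_{i-1}}.$$
The first user of an ordering is never exposed, so $C_0$ is nonempty and every $C_i$ is a coalition.

Take $\mathcal U_1=[K]$ and a set $\mathcal U_2\supseteq C$ of size $U$. Let $\mathbf Y=Y_{\mathcal U_2\setminus C_0}$. By correctness, $D_{C_i}$ is a function of $(\mathbf Y,O_{C_i})$ for each $i$. Since $\mathbf e_{k_i}\in V_{C_{i-1}}$, the input $W_{k_i}$ is a function of $(\mathbf Y,O_{C_{i-1}})$. Lemma 5 gives
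$$\begin{aligned}
H(\mathbf Y\mid O_{C_{i-1}})&=H(W_{k_i}\mid O_{C_{i-1}})+H(\mathbf Y\mid O_{C_{i-1}},W_{k_i})\\
&\ge L-K\varepsilon+H(\mathbf Y\mid O_{C_i}).
\end{aligned}$$
At the end of the chain, the same lemma gives
$$H(\mathbf Y\mid O_C)\ge H(D_C\mid O_C)\ge\rho(C)L-K\varepsilon.$$
The vector $\mathbf Y$ consists of $U-|C|+j$ messages. Therefore
$$(U-|C|+j)\,L_Y\ge(\rho(C)+j)\,L-(j+1)K\varepsilon. \tag{12}$$
The choices $j=0$ and $j=m(C)$ yield the two ratios in (4). This completes the proof of Theorem 1. ∎

### D. Converse for Linear Schemes: Proof of Theorem 3

For the matrix (5), every coalition has $\rho\le1$. Also $m=0$, because each row has either no nonzero off-diagonal entry or two. The coalition $\{1,2\}$ has $\rho=\chi=1$. Theorems 1 and 2 now give the first assertion.

In a linear scheme, the mutual information in (3) is an integer, so leakage less than $1$ means zero leakage. Regard all variables as linear maps on the vector space of pairs consisting of the inputs and the dealer's randomness.

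Take $\mathcal U_1=[K]$ and $\mathcal U_2=[U]$, and put $\mathbf Y=Y_{[U]}$. For $u\le3$, let $E_u$ be the common kernel of $X$, $W_u$ and $Z_u$. On $E_u$ we have $Y_u=0$. Correctness provides a linear map $\varphi_u$ on $\mathbf Y(E_u)$ such that $D_u=\varphi_u(\mathbf Y)$ on $E_u$.

Let $\{i,j,k\}=\{1,2,3\}$. By Lemma 5, $W_k$ is independent of $O_{\{i,j\}}$, so it maps $E_i\cap E_j$ onto $\mathbb F_q^L$. It therefore has rank at least $L-L_Y$ on
$$\Omega_k=E_i\cap E_j\cap\ker Y_k.$$
Put $B_k=\mathbf Y(\Omega_k)$. All three spaces $B_k$ lie in
$$\mathcal Y=\{y\in(\mathbb F_q^{L_Y})^U:y_1=y_2=y_3=0\},\qquad\dim\mathcal Y=(U-3)L_Y.$$

On $\Omega_k$ we have $D_i=F_{ik}W_k$ and $D_j=F_{jk}W_k$. Thus
$$\psi_k:=\varphi_i/F_{ik}=\varphi_j/F_{jk}$$
is a linear map on $B_k$ of rank at least $L-L_Y$. On $B_0=B_1\cap B_2\cap B_3$, the three rows of (5) give
$$\psi_2=\psi_3,\qquad\psi_1=\psi_3,\qquad\psi_1=\theta\psi_2.$$
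Since $\theta\ne1$, all three maps vanish on $B_0$. Hence $\dim(B_k/B_0)\ge L-L_Y$.

The natural map $\mathcal Y/B_0\to\bigoplus_k\mathcal Y/B_k$ is injective. Comparing dimensions gives
$$3(L-L_Y)\le\sum_{k=1}^3\dim(B_k/B_0)\le2\dim(\mathcal Y/B_0)\le2(U-3)L_Y.$$
This is $L_Y/L\ge3/(2U-3)$, which exceeds $1/(U-2)$ for $U\ge4$. ∎

## VI. Proof of Corollary 1

Put $r=\min\{t,K-t,\nu\}$. The matrix $F$ has a nonsingular $r\times r$ submatrix whose row and column sets are disjoint. Since $r\le t\le K-r$, some coalition of size $t$ contains these rows and avoids these columns. Hence $R_2^*\ge r/g$.

For the upper bounds, let $C$ be a coalition of size $s$. Then $\rho(C)\le\min\{s,K-s,\nu\}$. Each of $s/(U-s)$, $(K-s)/(U-s)$ and $\nu/(U-s)$ increases with $s$. So the first ratio in (4) is at most $r/g$. The second ratio lies between the first ratio and $1$, and it is at most $t/g$ by Lemma 1. Therefore
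$$r/g\le R_2^*\le\min\{t/g,\ \max\{1,r/g\}\}. \tag{13}$$

*Part (a).* Suppose $\nu\ge t$. Since $2\nu\le K$, we have $r=t$, and (13) is tight. The coalition found above has $\rho=\chi=t$, so Theorem 2(ii) applies. Suppose instead that $g\le\nu<t$. Since $K-t>g$, we have $r\ge g$. Again (13) is tight, and Theorem 2(i) applies.

*Part (b).* Here $r=\nu$. We claim that $\chi(C)\le2\nu$ for every coalition.

Take an optimal ordering in Lemma 1, and let $I$ be the set of the $\chi(C)$ users with $\eta=1$. Start with $A=\emptyset$, scan $I$ in order, and add $k$ to $A$ whenever $\mathbf e_k\notin V_A$. At that moment $A$ consists of predecessors of $k$, so $\eta(A,k)=1$ and $\dim V_A$ grows by two. At the end, $\dim V_A=2|A|$, and so $|A|=\rho(A)\le\nu$. The final space $V_A$ contains $\mathbf e_k$ for all $k\in I$. Thus $\chi(C)=|I|\le2\nu$, as claimed.

Since $U-|C|-\rho(C)\ge g-\nu>0$, the second ratio in (4) satisfies
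$$\frac{\chi(C)}{U-|C|-\rho(C)+\chi(C)}\le\frac{2\nu}{g+\nu}.$$
The first ratio is at most $\nu/g$, which is smaller.

For equality, take $\nu$ disjoint copies of the three-user pattern of Example 1, and let all other rows be zero. This is possible when $2\nu\le t$, because $K>t+\nu\ge3\nu$. The largest rank of an off-diagonal block is then $\nu$. Choose a coalition of size $t$ that contains the first two users of each copy and none of the third users. It has $\rho=m=\nu$, which gives the rate $2\nu/(g+\nu)$.

*Part (c).* The upper bound follows from (13) and $K-t>g$. For the ring demands, the rows $1,3,\dots,2\lfloor K/2\rfloor-1$ and the columns $2,4,\dots,2\lfloor K/2\rfloor$ form an identity matrix. So $\nu=\lfloor K/2\rfloor\ge\min\{t,K-t\}$, and part (a) gives equality. ∎

## VII. Conclusion

We determined the optimal rate region of two-round DSA with dropouts when each user has its own linear demand, under zero error and vanishing leakage. The feasibility threshold and the first-round rate of [1] hold for every non-diagonal demand matrix. The second-round rate is given by (4). It exceeds that of the common sum by a factor of at most $\min\{T+1,K-T-1\}$, and attaining it can require nonlinear keys.

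Two questions are left open. First, we have not proved that zero leakage is attainable at the rate (4) when both conditions of Theorem 2 fail, which can happen only if $\nu<\min\{T+1,U-T-1\}$. Second, the tables used when $R_2^*<1$ have size exponential in $L$. We do not know whether keys of polynomial size can beat the linear bound of Theorem 3.
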